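\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ab}{\bar{\mathbf{A}}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{A Quadratic Memory Threshold for Semiring-Generic\\
Model Checking of Weighted Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The step-bounded until operator of the logic CTL\$ can be checked in two ways
that work for every ordered semiring. For $n$ states, $m\ge n$ transitions and
step bound $t$, iteration takes $O(tm)$ operations and stores $O(n)$ weights.
Squaring takes $O(n^3\log t)$ operations and stores $O(n^2)$ weights. This
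paper shows that there is essentially nothing in between. We consider generic
model checkers, which can only add, multiply and compare weights and must be
correct for all ordered semirings, including noncommutative ones. For every
$\varepsilon>0$ there is a $c>0$ such that a generic model checker which
stores at most $cn^2$ weights needs $\Omega(n^2t^{1-\varepsilon})$ operations
on dense automata. Up to factors $\log n$, the threshold persists for automata
with about $2n$ transitions. For these, running time polynomial in $n$ and
$\log t$ requires memory that is almost quadratic in the size of the
automaton. In contrast, $O(n)$ stored weights and polynomially many operations
suffice for commutative ordered semirings whose addition is idempotent or
cancellative. With linear memory, genericity therefore has an exponential
price.
\end{abstract}

\section{Introduction}

Weighted automata describe untimed systems, Markov chains and various
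optimization problems in one formalism, in which only the semiring of weights
varies. Buchholz and Kemper \cite{BuKe03} built on this to define the logic
CTL\$ and to give model checking algorithms that are written once and apply to
every ordered semiring, commutative or not. The central task is the until
operator with a step bound $t$. It asks whether the total weight of certain
paths of length at most $t$ reaches a threshold.

Two methods for this task appear in \cite{BuKe03}. The first multiplies the
transition matrix $t$ times with a vector and needs $O(n)$ working memory for
$n$ states. The second squares the matrix. Its running time is logarithmic in
$t$, but it is recommended only where the memory for a matrix power is
affordable. This is a serious condition, since powers of a sparse matrix are
usually dense. One would like a third method with the generality of both,
which is sublinear in $t$ and stores much less than a full matrix.

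Earlier lower bounds do not exclude such a method. Jerrum and Snir
\cite{JeSn82} counted the multiplications needed for iterated matrix products
over semirings. Kociumaka and Polak \cite{KoPo23} showed, under hypotheses of
fine-grained complexity, that iteration is essentially optimal for min/plus
weights when $t\le n$. Neither result concerns memory. Time-space tradeoffs
for matrix products \cite{Abra91} are polynomial and rely on a large number of
outputs. The closest result we know is due to Tompa \cite{Tomp82}, who proved
that transitive closure by successive squaring has no polynomial-time
implementation in space $o(n)$. Edmonds, Poon and Achlioptas \cite{EdPA99}
proved superpolynomial bounds for reachability in space $n^{1-\varepsilon}$ in
a structured model. These two results stop at the memory needed for one
vector, and the first treats one fixed algorithm. Exponential tradeoffs are
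known for monotone circuits of constant width \cite{ArJS09} and for monotone
algebraic branching programs of small width \cite{DoRo26}. They hold even for
commuting variables, but concern widths below the number of variables.

We prove that the third method does not exist. Let $S$ be the number of
weights that a generic model checker can store besides its read-only input.
Every such model checker obeys the following worst-case bounds.
\begin{itemize}
\item On dense automata, $S\le c_\varepsilon n^2$ forces
$\Omega(n^2t^{1-\varepsilon})$ operations. Thus $\Theta(n^2)$ stored weights
are necessary and sufficient to lower the exponent of $t$ below $1$.
\item If $t$ is polynomial in $n$ and $S\le n^{2-\delta}$ for a fixed
$\delta>0$, then iteration is optimal on dense automata up to a constant
factor.
\item On automata with about $2n$ transitions and an $O(n)$-bit step bound,
$S=o(n^2/\log n)$ forces $2^{\Omega(n)}$ operations, whereas squaring needs
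$O(n^4)$.
\end{itemize}
The bounds use no complexity hypothesis. They allow arbitrary control flow,
free comparisons and unlimited memory for data other than weights. The
semirings that witness them are noncommutative. For the Boolean,
probabilistic, max/plus, min/plus and max/min examples of \cite{BuKe03},
standard techniques give specialized algorithms with linear memory and
polynomially many operations. Hence no generic implementation can match these
algorithms in both resources.

The proof constructs one path that a fast model checker with little memory
must overlook. A stored weight can only account for path segments with one
length, one first state and one last state. Different parts of our path avoid
the weights stored at different times, and they are arranged so that each
position has to avoid only $O(S)$ weights, however long the computation runs.

Section~\ref{sec:model} defines generic model checkers.
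Section~\ref{sec:paths} shows that they must generate a certain set of paths,
and Section~\ref{sec:missed} constructs a path that is missed. The lower
bounds follow in Section~\ref{sec:bounds}. Specific semirings are treated in
Section~\ref{sec:examples}, and open questions in the conclusions.

\section{Weighted Automata and Generic Model Checkers}
\label{sec:model}

We first recall the setting of \cite{BuKe03} and then define the algorithms
under consideration. Logarithms are to base $2$.

\begin{definition}
An ordered semiring is a semiring $(\K,+,\cdot,0,1)$ with a total order in
which $0$ is the least element and $a\le b$ implies $a+c\le b+c$, $ac\le bc$
and $ca\le cb$.
\end{definition}

These are the assumptions made for model checking in \cite[Section~4]{BuKe03}.
A weighted automaton over $\K$ has a finite set of states, initial weights
$\alpha$, final weights $\beta$ and a matrix $\mathbf{M}$ of transition
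weights. Transition labels play no role here.

For formulas $\Phi_1$ and $\Phi_2$, let $\A$ be the restriction of
$\mathbf{M}$ to the states that satisfy $\Phi_1\wedge\neg\Phi_2$. We write $n$
for the number of these states and $m$ for the number of transitions between
them, and assume $m\ge n$. For such a state $y$, let
$\bv(y)=\sum_{z\models\Phi_2}\mathbf{M}(y,z)\beta(z)$. It is convenient to
write the step bound as $t+1$. For a state $x$ of $\A$, the semantics of CTL\$
is
\begin{equation}\label{eq:until}
x\models\Phi_1\,U^{t+1}_{\ge p}\,\Phi_2
\quad\Longleftrightarrow\quad
\alpha(x)\cdot\Bigl(\sum_{i=0}^{t}\A^i\bv\Bigr)(x)\ \ge\ p .
\end{equation}

\begin{definition}
A generic model checker is a deterministic procedure that decides
(\ref{eq:until}) for every ordered semiring without being told the semiring.
It knows $t$, $x$ and which transitions exist. Its inputs $0$, $1$, $p$,
$\alpha(x)$ and the entries of $\A$ and $\bv$ are read-only and always
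available. It has $S\ge1$ registers, each of which holds one weight, initially
$0$. It can access weights in two ways:
\begin{enumerate}
\item an operation adds or multiplies two operands, each an input or a
register, and writes the result to a register;
\item a comparison reports whether one input or register is less than, equal
to or greater than another.
\end{enumerate}
Only operations are counted. Comparisons, all other computation and all other
memory are free.
\end{definition}

The until algorithm of \cite{BuKe03}, with its tests for early termination, is
generic. It uses $O(tm)$ operations and $O(n)$ registers. Squaring is applied
there to the sum in (\ref{eq:until}) for idempotent semirings, but the usual
addition of an absorbing state $z$ removes this restriction:
\begin{equation}\label{eq:abar}
\Ab=\begin{pmatrix}\A&\bv\\ 0&1\end{pmatrix},\qquad
\Ab^{\,t+1}(x,z)=\Bigl(\sum_{i=0}^{t}\A^i\bv\Bigr)(x).
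\end{equation}
So there is also a generic model checker with $O(n^3\log t)$ operations and
$O(n^2)$ registers. All our lower bounds are proved for the following
automata.

\begin{example}\label{ex:debruijn}
Let $d\ge2$ and $k\ge1$. In the automaton $\D(d,k)$, the states that satisfy
$\Phi_1\wedge\neg\Phi_2$ form a de Bruijn graph. They are the strings of $k$
digits from $\{0,\dots,d-1\}$, with a transition from $\xi_1\dots\xi_k$ to
$\xi_2\dots\xi_k\xi$ for every digit $\xi$. Thus
\[
n=d^k,\qquad m=dn .
\]
For $k=1$ this is the complete graph with loops, and for $d=2$ it has $2n$
transitions. One further state satisfies $\Phi_2$. It is entered only from
$o=0\dots0$, by a transition of weight $1$. All initial and final weights are
$1$, and the formula is checked in $o$.

Let $X$ be the set of the $m$ transitions of the graph, so that paths are
words over $X$. Let $W$ be the set of paths from $o$ to $o$ of length at most
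$t$, including the empty word $\lambda$. The value compared with $p$ in
(\ref{eq:until}) is the total weight of $W$.
\end{example}

\section{From Model Checkers to Sets of Paths}
\label{sec:paths}

A model checker returns only one bit, and it might obtain this bit from
comparisons without ever computing the weight of $W$. We show that a generic
model checker cannot do so. From now on $\D(d,k)$ and $t\ge2$ are fixed.

\begin{definition}
A path program has $S$ registers that hold finite sets of words over $X$,
initially $\emptyset$. Its inputs are $\emptyset$, $\{\lambda\}$ and the sets
$\{e\}$ with $e\in X$. It is a fixed sequence of operations, each of which
writes the union or the concatenation of two operands to a register. An
operand is an input or the content of a register. The program generates the
result of its last operation.
\end{definition}

\begin{theorem}\label{thm:reduction}
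Suppose that a generic model checker with $S$ registers uses at most $T$
operations on $\D(d,k)$ with step bound $t+1$, for every ordered semiring,
every weighting of $X$ and every threshold. Then $W$ is generated by a path
program with $S$ registers and at most $T$ operations.
\end{theorem}

\begin{proof}
Order the words over $X$ by length, and words of equal length
lexicographically. Concatenation on either side preserves this order. Call a
noncommutative polynomial in $\Z\langle X\rangle$ positive if its greatest
word has a positive coefficient. Sums and products of positive polynomials are
positive, so $\Z\langle X\rangle$ is a totally ordered ring. Its least
positive element is $1$. Consequently $\N\langle X\rangle$ is an ordered
semiring in which $f+1$ is the immediate successor of $f$.

Let $u\in\N\langle X\rangle$ be nonzero. If $f\ge u$, then $f+g\ge u$ for all
$g\in\N\langle X\rangle$, and $fg,gf\ge u$ for all $g\ne0$. Identifying all
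$f\ge u$ is therefore a congruence. The quotient is an ordered semiring
$\K_u=\{f\in\N\langle X\rangle: f\le u\}$ with the operations $\min(f+g,u)$
and $\min(fg,u)$.

Give each transition $e\in X$ the weight $e$, and let $w$ be the sum of the
words in $W$. Since $o$ has a loop, $w$ has degree $t\ge2$. Consider two runs
of the model checker. The first is over $\K_{w+1}$ with $p=w+1$, where the
formula is false. The second is over $\K_w$ with $p=w$, where it is true.

The map $f\mapsto\min(f,w)$ is a homomorphism from $\K_{w+1}$ to $\K_w$ that
takes the inputs of the first run to those of the second. It is strictly
increasing on $\K_{w+1}\setminus\{w\}$, and no input of the first run equals
$w$. If no operation of the first run had the result $w$, then by induction
both runs would make the same steps, see the same outcomes of comparisons and
give the same answer. So some operation of the first run has the result $w$.

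Stop the first run at this operation. Replace each weight $f\le w$ by the set
of words that occur in $f$, and replace $w+1$ by $\emptyset$. If the result of
an operation is neither $0$ nor $w+1$, then both operands are at most $w$ and
the result is their sum or product in $\N\langle X\rangle$. Such an operation
becomes a union or a concatenation. Every other operation becomes
$\emptyset\cup\emptyset$. This path program generates $W$.
\end{proof}

Next we trace a single path backwards through a path program. Arguments of
this kind are standard for monotone computations \cite{JeSn82}.

\begin{definition}
A finite set of words has the type $(y,z,\ell)$, where $\ell\ge1$, if its
longest words have length $\ell$ and all of them are paths from $y$ to $z$.
\end{definition}

A set has at most one type. Let $\pi\in W$ have length exactly $t$, and let
$v_0,\dots,v_t$ be its states. For integers $0\le a\le b\le t$, we write
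$\pi[a,b]$ for the part of $\pi$ between the positions $a$ and $b$. A
\emph{piece} is an interval $[a,b]$ with $a<b$, labeled with a set of words
that contains $\pi[a,b]$. Its length is $b-a$. A \emph{factorization} is a
sequence of pieces $[0,a_1],[a_1,a_2],\dots,[a_r,t]$ such that the
concatenation of their labels is a subset of $W$.

\begin{theorem}\label{thm:factor}
Let a path program generate $W$ in $T$ operations, and let $\pi\in W$ have
length $t$. There are factorizations $F_0,\dots,F_T$ of $\pi$ with the
following properties.
\begin{enumerate}
\item All pieces of $F_0$ have length $1$, and $F_T$ has the single piece
$[0,t]$.
\item Every label in $F_\tau$ is an input or the content of a register after
$\tau$ operations.
\item A piece of $F_{\tau-1}$ whose label is not an operand of operation
$\tau$ is also a piece of $F_\tau$, with the same label.
\item The label of a piece $[a,b]$ has the type $(v_a,v_b,b-a)$.
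\end{enumerate}
\end{theorem}

\begin{proof}
Let $F_T$ consist of $[0,t]$ with label $W$. Suppose that operation $\tau$ has
the operands $Y,Y'$ and the result $Z$. We obtain $F_{\tau-1}$ from $F_\tau$
by replacing every piece $[a,b]$ with label $Z$. If $Z=Y\cup Y'$, we relabel
the piece with an operand that contains $\pi[a,b]$. If $Z=YY'$, we choose $c$
with $\pi[a,c]\in Y$ and $\pi[c,b]\in Y'$, and use $[a,c]$ with label $Y$ and
$[c,b]$ with label $Y'$. A part of length $0$ is dropped; its label contains
$\lambda$. In no case does the concatenation of the labels grow.

This gives 2 and 3. Since the registers are initially empty, all labels in
$F_0$ have the form $\{e\}$, which gives 1. Finally, the label $Z$ of a piece
$[a,b]$ satisfies $\pi[0,a]\,Z\,\pi[b,t]\subseteq W$. So no word of $Z$ is
longer than $b-a$, and every word of this length is a path from $v_a$ to
$v_b$. This gives 4.
\end{proof}

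\section{A Path that Short Programs Miss}
\label{sec:missed}

Assume $m\ge128$ and fix a path program with $S$ registers that generates $W$
in $T$ operations. Divide it into $N=\lceil T/B\rceil$ consecutive
\emph{phases} of at most $B=\lfloor m/128\rfloor$ operations. Let $q\ge2$,
$R\ge1$ and $H\ge1$ be integers, and put
\[
L_h=k(2R-1)^h\qquad(0\le h\le H).
\]
Throughout this section we assume
\begin{equation}\label{eq:assume}
t\ge L_H+2k,\qquad 192\,kqRS\le n^2,\qquad N\le R^{H(1-1/q)} .
\end{equation}
We derive a contradiction in three steps. First we group the phases into a
tree. Then we use the tree to choose a path. Finally we show that the program
cannot assemble this path.

\paragraph{Grouping the phases.}
For $2\le j\le N$ and a \emph{level} $h\in\{1,\dots,H\}$, let $s_j(h)$ be the
number of registers whose content at the start of phase $j$ has a type with
length in $(L_{h-1},L_h]$. Then $\sum_h s_j(h)\le S$. We call $h$ \emph{light}
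for $j$ if
\begin{equation}\label{eq:light}
s_j(g)+s_j(g+1)+\dots+s_j(h)\ \le\ \frac{qS}{H}\,(h-g+1)
\qquad\mbox{for all }1\le g\le h .
\end{equation}
A balanced tree of phases could force one position of the path to avoid $S$
types on each of the $H$ levels, which would cost a factor of order $\log t$
in the memory bound. We therefore let the tree branch only at light levels.
The potential argument in the next proof is adapted from the list coloring
method of Cheilaris, Smorodinsky and Sulovsk\'y \cite{ChSS11}.

\begin{theorem}\label{thm:rank}
Every $j\in\{2,\dots,N\}$ can be given a level $\rk(j)$ that is light for $j$,
such that for every $h$, a run of consecutive indices of rank at most $h$
contains at most $R-1$ indices of rank $h$.
\end{theorem}

\begin{proof}
Fix $j$. Take the greatest level $h$ that is not light and an interval $[g,h]$
that violates (\ref{eq:light}), and repeat this with the levels below $g$. The
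intervals obtained are disjoint and cover all levels that are not light. Since
$\sum_h s_j(h)\le S$, they contain at most $H/q$ levels. So at least
$H(1-1/q)$ levels are light for $j$.

We assign the ranks in rounds $h=1,\dots,H$. Before round $h$, an unranked
index has the potential $R^{-c}$, where $c$ is the number of its light levels
that are at least $h$. By (\ref{eq:assume}), the total potential is initially
at most $(N-1)R^{-H(1-1/q)}<1$.

In round $h$, list in increasing order the unranked indices for which $h$ is
light. Split the list into $R$ classes, possibly empty, by the position in the
list modulo $R$. A class of least potential stays unranked, and all other
members of the list receive rank $h$. The potential of the remaining class is
multiplied by $R$, so the total does not increase. An index that is unranked
after round $H$ would have potential $1$. Hence all indices are ranked.

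Consider a run of indices of rank at most $h$. Its members in the list of
round $h$ are consecutive in that list, and they are exactly its indices of
rank $h$. Among any $R$ consecutive members of the list, one stayed unranked
in that round. So the run contains fewer than $R$ of them.
\end{proof}

An \emph{$h$-segment} is a maximal run of phases $j,\dots,j'$ in which
$j+1,\dots,j'$ have rank at most $h$. The $0$-segments are the single phases,
and all phases together form the only $H$-segment. For $h\ge1$, an $h$-segment
consists of at most $R$ consecutive $(h-1)$-segments. A phase $j\ge2$ begins
an $h$-segment if and only if $\rk(j)>h$.

\paragraph{Choosing the path.}
We assign segments to intervals of positions, which we call \emph{slots}. The
only $H$-slot is $J^*=[k,k+L_H]$, and it receives the $H$-segment. Let $J$ be
an $h$-slot with $h\ge1$ whose segment consists of the $(h-1)$-segments
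$I_1,\dots,I_r$, in this order. Cut $J$ into $2R-1$ closed intervals of length
$L_{h-1}$. The first $2r-1$ of them are $(h-1)$-slots, the \emph{children} of
$J$. From left to right they receive
\[
I_1,\ I_2,\ \dots,\ I_{r-1},\ I_r,\ I_{r-1},\ \dots,\ I_2,\ I_1 .
\]

\begin{example}
Let $R=H=2$ and consider four phases with $\rk(2)=\rk(4)=1$ and $\rk(3)=2$.
The $1$-segments are $\{1,2\}$ and $\{3,4\}$, and the nine $0$-slots receive
the phases
\[
1\ 2\ 1\quad 3\ 4\ 3\quad 1\ 2\ 1 .
\]
The outer groups will ensure that, when phase $3$ starts, no piece reaches the
middle group from outside $J^*$.
\end{example}

Two intervals \emph{overlap} if they have more than one point in common. To
\emph{forbid} a type $(y,z,\ell)$ on $[a,a+\ell]$ is to require that $v_a=y$
and $v_{a+\ell}=z$ do not both hold. We impose the following prohibitions.
\begin{description}
\item[(P1)] Let $1\le h\le H$, and let $J$ be an $(h-1)$-slot whose segment
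begins with a phase $j\ge2$. Every type $(y,z,\ell)$ with
$L_{h-1}<\ell\le L_h$ that occurs in a register at the start of phase $j$ is
forbidden on all intervals $[a,a+\ell]\subseteq J^*$ that overlap $J$.
\item[(P2)] Let $[c,c+k]$ be a $0$-slot with phase $j$. Every type
$(y,z,\ell)$ with $\ell\le k$ of an operand used in phase $j$ is forbidden on
all intervals $[a,a+\ell]\subseteq J^*$ that contain $[c,c+1]$.
\end{description}

We use the local lemma of Erd\H{o}s and Lov\'asz \cite{ErLo75} in the
following form. Let finitely many events be given, each determined by some of
a family of independent random variables. Suppose that, for each event $E$,
the probabilities of $E$ and of the other events that share a variable with
$E$ sum to at most $1/4$. Then with positive probability none of the events
occurs. This is \cite[Lemma~5.1.1]{AlSp08} with $x_E=2\Pr(E)$.

\begin{theorem}\label{thm:path}
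Some path $\pi\in W$ of length $t$ obeys all prohibitions.
\end{theorem}

\begin{proof}
We first show that each position $i$ is an endpoint of at most $6qRS$ distinct
prohibitions from (P1). Call a pair $(j,h)$ with $j\ge2$ and $1\le h\le H$
\emph{near} if some $(h-1)$-slot at distance less than $L_h$ from $i$ has a
segment that begins with $j$. Every prohibition from (P1) with endpoint $i$
comes from a near pair. A near pair $(j,h)$ contributes at most $2s_j(h)$ of
them, since the type and the choice of $i$ as left or right endpoint determine
the prohibition.

At most three $h$-slots have distance less than $L_h$ from $i$, and the
children of each carry at most $R$ different segments. So there are at most
$3RH$ near pairs. If $(j,h)$ is near, then $h\le\rk(j)$. If moreover
$h<\rk(j)$, then $j$ also begins the segment of the parent slot, so $(j,h+1)$
is near. For fixed $j$, the levels $h$ for which $(j,h)$ is near therefore
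form an interval that is empty or ends at $\rk(j)$. Since $\rk(j)$ is light,
\[
\sum_{(j,h)\ \mathrm{near}}2s_j(h)\ \le\ 2\cdot\frac{qS}{H}\cdot3RH\ =\ 6qRS .
\]

Now choose digits $\xi_1,\dots,\xi_{k+L_H}$ independently and uniformly, and
put $\xi_i=0$ for all other integers $i$. The states
$v_i=\xi_{i-k+1}\dots\xi_i$ with $0\le i\le t$ form a path. We have
$v_0=v_t=o$ because $t\ge L_H+2k$. For $i\in J^*$, all digits of $v_i$ are
random. The events to be avoided are the violations of the prohibitions.

A prohibition from (P1) has length greater than $k$ and is violated with
probability $n^{-2}$. Violating a prohibition of length $\ell\le k$ from (P2)
fixes $k+\ell$ digits, so it has probability at most $1/(nd^\ell)$. A phase
has at most $2B$ operands, and in one $0$-slot a type of length $\ell$ is
forbidden on at most $\ell\le d^{\ell-1}$ intervals. Hence the events that
(P2) creates for one $0$-slot have total probability at most $2B/m\le1/64$.

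Consider an event with endpoints $a$ and $b$. An event that shares a digit
with it has an endpoint at distance less than $k$ from $a$ or $b$. There are
fewer than $4k$ such positions. So the events of this kind from (P1) have
total probability at most $24kqRS/n^2\le1/8$.

The events from (P2) for the slot $[c,c+k]$ have their endpoints in
$[c-k+1,c+k]$. One of these has distance less than $k$ from $a$ only if
$a-2k<c<a+2k$. As $c$ is a multiple of $k$, at most four slots qualify, and
the same holds for $b$. They contribute at most $8/64=1/8$. The total,
including the event itself, is at most $1/4$, and the local lemma applies.
\end{proof}

\paragraph{The path is never assembled.}
Fix the path $\pi$ of Theorem~\ref{thm:path} and its factorizations from
Theorem~\ref{thm:factor}. Let $Q_j$ be the factorization at the start of phase
$j$, and let $Q_{N+1}=F_T$. A \emph{cut} of a factorization is an endpoint of
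one of its pieces.

\begin{theorem}\label{thm:cut}
Let $J$ be an $h$-slot with the segment $j,\dots,j'$. Suppose that every piece
of $Q_j$ that overlaps $J$ lies in $J^*$ and has length at most $L_h$. Then
$J$ contains a cut of $Q_{j'+1}$.
\end{theorem}

\begin{proof}
We use induction on $h$. For $h=0$ we have $J=[c,c+k]$ and $j'=j$. The piece
$[a,b]$ of $Q_j$ that contains $[c,c+1]$ lies in $J^*$ and has length at most
$k$. Its label has the type $(v_a,v_b,b-a)$. By (P2), this label is not an
operand in phase $j$. By property 3 of Theorem~\ref{thm:factor}, the piece is
still present in $Q_{j+1}$. Its endpoint $b$ lies in $J$.

Let $h\ge1$, let $I_1,\dots,I_r$ be the segments of the children of $J$, and
let $j_i$ be the first phase of $I_i$. We show for $i=1,\dots,r$ in turn that
every child $J'$ with segment $I_i$ satisfies the hypothesis of the theorem.
By the induction on $h$, it then satisfies the conclusion.

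Let $P$ be a piece of $Q_{j_i}$ that overlaps $J'$. We first check that $P$
lies in $J^*$ and has length at most $L_h$. For $i=1$ this is the hypothesis
on $J$. For $i>1$, each of the two children with segment $I_{i-1}$ contains a
cut of $Q_{j_i}$. The slot $J'$ lies between these cuts, so $P\subseteq J$.

Suppose that $P$ is longer than $L_{h-1}$. Then its length exceeds $1$, so
$j_i\ge2$ and its label is the content of a register at the start of phase
$j_i$. The type of this label is forbidden on $P$ by (P1), which contradicts
property 4 of Theorem~\ref{thm:factor}. So $J'$ satisfies the hypothesis.

The conclusion for the child with segment $I_r$ gives a cut of $Q_{j'+1}$ in
$J$.
\end{proof}

The slot $J^*$ satisfies the hypothesis of Theorem~\ref{thm:cut}, since all
pieces of $Q_1$ have length $1$. So $J^*$ contains a cut of $Q_{N+1}$. But the
only cuts of $Q_{N+1}$ are $0$ and $t$, whereas $J^*\subseteq[k,t-k]$. Hence
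the three conditions in (\ref{eq:assume}) cannot hold together.

\section{Time and Memory for the Until Operator}
\label{sec:bounds}

It remains to choose $R$ and $H$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $k\ge1$, $q\ge4$ and $t\ge4k$ be integers, let $n=d^k$ and
$m=dn$, and let
\[
1\le S\le\frac{n^2}{96\,k\,q\,2^q}\ .
\]
Every generic model checker with $S$ registers needs, in the worst case,
\[
T\ >\ \frac{m}{2048}\Bigl(\frac{t}{2k}\Bigr)^{1-3/q}
\]
operations to check $\Phi_1\,U^{t+1}_{\ge p}\,\Phi_2$ in the state $o$ of
$\D(d,k)$. The same bound holds for every path program with $S$ registers that
generates $W$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reduction}, it suffices to consider path programs. The
condition on $S$ gives $n^2\ge6144$. Thus $m\ge128$ and $B\ge m/256$. Put
\[
u=\frac{t}{2k}\ge2,\qquad H=\Bigl\lceil\frac{\log u}{q}\Bigr\rceil,\qquad
R=\Bigl\lfloor\frac{u^{1/H}}{2}\Bigr\rfloor .
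\]
We have $H\le\log u$. This is clear for $H=1$, and otherwise
$\log u>q(H-1)\ge H$. So $2\le u^{1/H}\le2^q$, which gives
$1\le R\le2^{q-1}$ and $R\ge u^{1/H}/4$.

Now $L_H+2k\le ku+2k\le t$ and $192\,kqRS\le96\,kq2^qS\le n^2$. The first two
conditions in (\ref{eq:assume}) hold, so the third fails:
\[
N>R^{H(1-1/q)}\ \ge\ u^{1-1/q}\,4^{-H}\ \ge\ \tfrac14\,u^{1-3/q}.
\]
The first of these inequalities also shows that $N\ge2$. Hence
$T>(N-1)B\ge NB/2$, and the bound follows.
\end{proof}

The statements of the introduction correspond to three choices of $q$.

\begin{theorem}\label{thm:cases}
Let a generic model checker with $S$ registers use at most $T$ operations on
$\D(d,k)$ with step bound $t+1$, where $t\ge4k$.
\begin{enumerate}
\item For every $\varepsilon\in(0,1)$ there is a $c_\varepsilon>0$, depending
only on $\varepsilon$, such that $S\le c_\varepsilon n^2/k$ implies
$T\ge m\,t^{1-\varepsilon}/(4096\,k)$.
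\item For fixed $k$, $C$ and $\delta>0$, if $t\le n^C$ and $S\le n^{2-\delta}$,
then $T=\Omega(tm)$.
\item If $d=2$, $t=2^n$ and $S\le n^2/(6144\log n)$, then $T=\Omega(2^{n/4})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1, take $q=\lceil3/\varepsilon\rceil\ge4$ and
$c_\varepsilon=1/(96q2^q)$. For 2, take $q=\lfloor(\delta/2)\log n\rfloor$.
For large $n$, the conditions of Theorem~\ref{thm:main} hold and $t^{3/q}$ is
bounded. For 3, take $q=4$ and note that $k=\log n$.
\end{proof}

Suppose that a generic model checker uses at most $f(n)\,t^{1-\varepsilon}$
operations, where $f$ is any function. Part 1, applied with $k=1$ and
$\varepsilon/2$, shows that it needs more than $c_{\varepsilon/2}n^2$
registers for large $t$. Thus any improvement in the exponent of $t$ requires,
up to a constant factor, the memory with which squaring already achieves
$\log t$. Part 2 matches the cost of iteration at every density
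$m=n^{1+1/k}$. In part 3 there are only $2n$ transitions in the graph, and
squaring takes $O(n^4)$ operations.

\section{Examples with specific semirings}
\label{sec:examples}

We now compare generic model checkers with algorithms that may rely on further
laws of the semiring. They access weights in the same way as before. The first
two subsections use known techniques, and we include the proofs to account for
the memory. The third names two settings to which the lower bound applies
directly.

\subsection{Probabilistic automata}

The nonnegative reals form a commutative semiring whose addition is
cancellative, that is, $a+c=b+c$ implies $a=b$. Here the methods of Berkowitz
\cite{Berk84} and Fiduccia \cite{Fidu85} are available.

\begin{theorem}\label{thm:cancel}
Over commutative ordered semirings with cancellative addition,
(\ref{eq:until}) can be decided with $O(n)$ registers and $O(n^4+n^2\log t)$
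operations.
\end{theorem}

\begin{proof}
The semiring embeds in its commutative ring of differences. We store $f-g$ as
the pair $(f,g)$, so a ring operation costs $O(1)$ semiring operations.

Let $\mathbf{C}$ be an $r\times r$ matrix. By \cite{Berk84}, the coefficient
vector of the characteristic polynomial of
$\left(\begin{smallmatrix}a&\mathbf{u}\\
\mathbf{v}&\mathbf{C}\end{smallmatrix}\right)$ is obtained from that of
$\mathbf{C}$ by multiplication with the lower triangular $(r+2)\times(r+1)$
Toeplitz matrix whose first column is
\[
1,\ -a,\ -\mathbf{u}\mathbf{v},\ -\mathbf{u}\mathbf{C}\mathbf{v},\ \dots,\
-\mathbf{u}\mathbf{C}^{r-1}\mathbf{v}.
\]
This column is computed by matrix-vector products. Applying the rule to the
trailing submatrices of $\Ab$ gives its characteristic polynomial
$\chi(\zeta)$ with $O(n^4)$ operations and $O(n)$ registers.

Since $\chi$ is monic, repeated squaring gives
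$\rho(\zeta)=\zeta^{t+1}\bmod\chi(\zeta)$ without division, with
$O(n^2\log t)$ operations and $O(n)$ registers. By the Cayley--Hamilton
theorem, $\Ab^{\,t+1}=\rho(\Ab)$. After $n$ more matrix-vector products,
(\ref{eq:abar}) yields the weight in (\ref{eq:until}) as a pair $(f,g)$. By
cancellation, this weight is at least $p$ if and only if $f\ge p+g$.
\end{proof}

\subsection{Untimed, max/plus, min/plus and max/min automata}

These four semirings are commutative and idempotent. We use an exchange of
cycles that is familiar from the study of max/plus matrix powers
\cite{NoCh14}.

\begin{theorem}\label{thm:idem}
Over commutative ordered semirings with idempotent addition, (\ref{eq:until})
can be decided with $O(n)$ registers and $n^{O(1)}\log t$ operations.
\end{theorem}

\begin{proof}
If $a\le b$, then $b=0+b\le a+b\le b+b=b$, so addition is the maximum. Put
$\nu=n+1$ and $t'=t+1$. We claim that
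\begin{equation}\label{eq:cycle}
\Ab^{\,t'}(x,z)=\max\ \Ab^{\,i}(x,y)\,
\bigl(\Ab^{\,\ell}(y,y)\bigr)^{(t'-i-j)/\ell}\,\Ab^{\,j}(y,z),
\end{equation}
where $y$ is any state, $1\le\ell\le\nu$, and $i,j\ge0$ satisfy
$i+j\le\min(t',2\nu^3)$ and $\ell\mid t'-i-j$. There are $n^{O(1)}$ terms.
They can be evaluated one after another with $O(n)$ registers, by
matrix-vector products and the repeated squaring of one weight. So the claim
implies the theorem.

Every nonzero term is the weight of a path of length $t'$ from $x$ to $z$.
Conversely, take such a path of greatest weight and cut it at the first visit
to each state. From each of the at most $\nu$ parts, remove simple cycles
until no state repeats in that part. The remaining path has length at most
$\nu^2$ and visits the same states as before. Any number of copies of the
removed cycles can be inserted into it. By commutativity, their weights simply
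multiply its weight.

Replace all removed cycles of length $\ell$ by the heaviest of them, of weight
$c_\ell$. Suppose that two lengths $\ell\ne\ell'$ both occur at least $\nu$
times, and that $c_\ell^{\ell'}\le c_{\ell'}^{\ell}$. Trade $\ell'$ cycles of
length $\ell$ for $\ell$ cycles of length $\ell'$ until length $\ell$ occurs
fewer than $\nu$ times. The total length is unchanged and the weight does not
decrease. In the end, at most one length occurs $\nu$ or more times.
Reinserting the cycles of all other lengths gives a path of length at most
$\nu^2+\nu^3\le2\nu^3$, and only copies of a single cycle are left. So some
term of (\ref{eq:cycle}) is at least the greatest weight.
\end{proof}

On $\D(2,k)$ with $t=2^n$, each of the five semirings above thus admits $O(n)$
registers and polynomially many operations. By Theorem~\ref{thm:cases}, a
generic model checker with $O(n)$ registers needs $\Omega(2^{n/4})$ operations
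in the worst case.

\subsection{Languages and noncommutative polynomials}

Consider a straight-line program with constants $0$ and $1$ that computes the
weight in (\ref{eq:until}) over the semiring of finite languages over $X$. On
the weights $\{e\}$ it is a path program that generates $W$. So
Theorem~\ref{thm:main} holds for straight-line programs over this one
semiring.

The same is true for monotone arithmetic programs in noncommuting variables,
even with arbitrary nonnegative real constants. Replacing each polynomial by
the set of its words turns such a program into a path program. For $d=2$ and
$t=2^n$, the sum $w$ of the words in $W$ is therefore a polynomial in $2n$
variables, of exponential degree, with the following tradeoff. It has a
monotone program with $O(n^4)$ operations and $O(n^2)$ registers, but every
monotone program with at most $n^2/(6144\log n)$ registers needs
$\Omega(2^{n/4})$ operations.

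\section{Conclusions}

The choice between iteration and squaring in \cite{BuKe03} is inherent in
model checking over all ordered semirings. On dense automata, a generic model
checker with $o(n^2)$ registers needs $\Omega(n^2t^{1-o(1)})$ operations,
while $O(n^2)$ registers make the dependence on $t$ logarithmic. Passing to
the sparse automata $\D(2,k)$ lowers the threshold by at most a logarithmic
factor. A tool that is to handle long horizons in little memory must exploit
properties of the particular semiring.

Two questions remain. We have proved the exact bound $\Omega(tm)$ only for
fixed $k$, polynomial $t$ and $S\le n^{2-\delta}$, and we do not know whether
it holds for all $t$ and all $S\le cn^2$. Moreover, our proof depends on the
order of the factors in a product. Theorems~\ref{thm:cancel} and
\ref{thm:idem} save memory for different reasons, and we do not know whether
one algorithm can do so for all commutative ordered semirings.

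\end{document}
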